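\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\lb}{\bar{\lambda}}
\newcommand{\V}{V^{\pi,r}_{\lambda}}
\newcommand{\Q}{Q^{\pi,r}_{\lambda}}

\title{Incremental Stability from Test Functions,\\ One Timestep at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pfrommer, Simchowitz and Jadbabaie characterize nominal incremental
input-to-state stability ($\delta$ISS) by the H\"older continuity of value
functions, uniformly over a class of rewards and over all proper discount
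schedules. This paper gives a simpler proof by comparing coefficients. Value
differences and their bounds are both linear in the cumulative discounts, so
regularity amounts to one inequality per timestep. The proof never compares the
values of two policies, and it needs the decay rate only to tend to zero, not to
be summable. It also shows that the original statement needs a correction.
Regularity implies stability as claimed, but the converse, as printed, fails for
some action-dependent rewards and some superexponential rates. We determine
exactly when it holds, and give a form of the equivalence that needs no side
condition.
\end{abstract}

\section{Introduction}

Control theory judges a policy by how its trajectories respond to perturbations,
while reinforcement learning (RL) judges it by its value functions. One passage
between the two is familiar: bounds on the separation of trajectories yield
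H\"older bounds on value functions (see \cite{harder} and the references there).
Such bounds in turn limit compounding error in imitation learning
\cite{pitfalls}. The main theorem of Pfrommer, Simchowitz and Jadbabaie
\cite[Theorem~1]{psj} adds the reverse passage. If value functions are regular
for enough rewards and for every proper discount schedule, then the policy
satisfies a nominal form of Angeli's $\delta$ISS \cite{angeli}.

Their proof, the only one we know of, goes through a third statement, which
compares the value of the policy with that of an arbitrary time-varying policy.
To reach it, they extend the performance-difference lemma \cite{kakade} to
general schedules, apply the hypothesis to every shift of a schedule, and
rearrange a double series into a convolution distribution over time. Only then
do they concentrate the schedule at one timestep to recover a distance between
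states. This raises a question:
\begin{quote}
\emph{Can stability be read directly off the value functions of the one policy
under study?}
\end{quote}

It can. Regularity under all schedules is the same as a bound on each term of
the reward series (Proposition~\ref{prop:reg}). These bounds include the two
inequalities that characterize nominal-$\delta$ISS
(Proposition~\ref{prop:iss}). Both directions of the theorem follow by comparing
the two lists. The third statement, the performance-difference lemma, the
shifted schedules and the convolution are no longer needed, and neither is the
summability assumption that they require.

The two lists do not quite coincide, and in fact the implication from stability
to regularity is \emph{false as printed} in \cite{psj}
(Examples~\ref{ex:action} and~\ref{ex:fast}). We prove it under the two mild
conditions that the original proof uses tacitly, and also under necessary and
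sufficient conditions, so that no true case is lost. The implication from
regularity to stability is proved in full.

The ingredients are not new. Concentrating a schedule at one timestep is an idea
of \cite{psj}. The telescoping sum behind Proposition~\ref{prop:iss} is known in
numerical analysis as Lady Windermere's fan \cite{hnw}, and is a state-space
counterpart of the performance-difference lemma. That proposition is a variant
of the standard fact that contracting systems are $\delta$ISS \cite{davydov};
see \cite{tran} for contraction and incremental stability in discrete time. Our
contribution is the exact termwise form of the regularity condition, with the
shorter proof and the correction that follow from it. No proof below relies on a
cited result.

\section{Control Preliminaries}

\textbf{Dynamics and Rates.} Let $\cX,\cU$ be subsets of Euclidean spaces. Fix
dynamics $f:\cX\times\cU\to\cX$, an $L$-Lipschitz policy $\pi:\cX\to\cU$ and an
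exponent $\rho\ge0$. Write
\[
F_v(x):=f(x,\pi(x)+v),\qquad F:=F_0,
\]
and let $F^t$ be the $t$-th iterate of $F$. A perturbation $v$ at $x$ is any
vector with $\pi(x)+v\in\cU$.

Fix also a \emph{rate}: a nonincreasing sequence $\kappa(t)$ with $\kappa(0)=1$
and $\kappa(t)\to0$. The hypothesis in \cite{psj} is printed as
$\|\kappa^\alpha\|_1\le\infty$ and used as $\|\kappa^\alpha\|_1<\infty$, which
is stronger than ours. Example~\ref{ex:decay} shows that $\kappa(t)\to0$ cannot
be dropped.

The symbol $\lesssim$ hides a constant that does not depend on times, states or
perturbations, nor on the rewards and schedules introduced below.

\textbf{Incremental Stability.} The stability notion compares a perturbed
trajectory with an unperturbed one.

\begin{definition}[Nominal-$\delta$ISS]
The policy $\pi$ is nominal-$\delta$ISS with rate $\kappa$ and exponent $\rho$
if all trajectories $x_{t+1}=F(x_t)$ and $x'_{t+1}=F_{v_t}(x'_t)$ satisfy
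\begin{equation}
\|x'_t-x_t\|\lesssim\kappa(t)\|x'_0-x_0\|+\max_{k<t}\|v_k\|^\rho.
\tag{ISS}\label{eq:iss}
\end{equation}
\end{definition}

In \cite{psj} this is expressed through gains $\gamma\in\mathcal K_\infty$ and
$\beta\in\mathcal{KL}$ with $\gamma(s)\le c_1s^\rho$ and
$\beta(s,t)\le c_1\kappa(t)s$. The formulations agree, since these upper bounds
can themselves serve as the gains.\footnote{The exceptions are $\rho=0$ and
rates that reach zero, where no gains in the classes of \cite{psj} obey the
bounds. There we keep \eqref{eq:iss} as the definition, with $0^0:=0$, and all
proofs apply unchanged. An empty maximum is $0$.}

It suffices to check the unforced system and a single perturbed step.

\begin{proposition}[Stability from One Step]\label{prop:iss}
The bound \eqref{eq:iss} holds if and only if
\begin{align}
\|F^t(x)-F^t(y)\|&\lesssim\kappa(t)\|x-y\|\quad(t\ge0),
\tag{S}\label{eq:S}\\
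\|F_v(x)-F(x)\|&\lesssim\|v\|^\rho.
\tag{I$_1$}\label{eq:I1}
\end{align}
Moreover, \eqref{eq:S} implies that every orbit of $F$ is bounded.
\end{proposition}
\begin{proof}See Appendix~\ref{app:iss}.\end{proof}

\section{Test Functions and Discount Schedules}

\textbf{Sensitive Rewards.} The two definitions in this section are those of
\cite{psj}, except that we allow all positive $C$ and $c$.

\begin{definition}[Sensitive Class]
Let $C,c>0$ and $\alpha\in(0,1]$. A class $\Rc$ of rewards
$r:\cX\times\cU\to\R$ is $(C,\alpha,c)$-sensitive if, for all $x,y,u,w$,
\begin{align*}
cC\|x-y\|^\alpha&\le\sup_{r\in\Rc}|r(x,u)-r(y,w)|\\
&\le C\big(\|x-y\|^\alpha+\|u-w\|^\alpha\big).
\end{align*}
\end{definition}

The upper bound covers both joint and separate H\"older continuity. Fix such a
class and put $r^\pi(x):=r(x,\pi(x))$. Since $\pi$ is Lipschitz, the rewards
measure distance:
\begin{equation}
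\|x-y\|^\alpha\lesssim\sup_{r\in\Rc}|r^\pi(x)-r^\pi(y)|
\lesssim\|x-y\|^\alpha.
\tag{D}\label{eq:D}
\end{equation}

\textbf{Value Functions.} Individual discounts may exceed $1$.

\begin{definition}[Schedules and Values]
A discount schedule is a nonzero sequence $\lambda=(\lambda_t)_{t\ge1}$ of
nonnegative numbers. Put $\lb_0:=1$ and $\lb_t:=\lambda_1\cdots\lambda_t$. The
schedule is proper if $\|\lb\|_1:=\sum_{t\ge0}\lb_t<\infty$. The value and
action-value functions are
\begin{align*}
\V(x)&:=\sum_{t\ge0}\lb_t\,r^\pi(F^t(x)),\\
\Q(x,u)&:=r(x,u)+\sum_{t\ge1}\lb_t\,r^\pi\big(F^{t-1}(f(x,u))\big).
\end{align*}
\end{definition}

Given $x,v,r,\lambda$, abbreviate
\begin{align*}
\Delta r&:=r(x,\pi(x)+v)-r(x,\pi(x)),\\
\Delta Q&:=\Q(x,\pi(x)+v)-\Q(x,\pi(x)),\\
K_\lambda&:=\textstyle\sum_{t\ge0}\lb_t\,\kappa(t)^\alpha.
\end{align*}
We call the value functions \emph{regular} if, for all $r\in\Rc$ and all proper
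$\lambda$, they are finite and satisfy
\begin{align}
|\V(x)-\V(y)|&\lesssim K_\lambda\|x-y\|^\alpha,\tag{V}\label{eq:V}\\
|\Delta Q|&\lesssim K_\lambda\|v\|^{\alpha\rho}.\tag{Q}\label{eq:Q}
\end{align}
This is condition (2) of \cite[Theorem~1]{psj}. The H\"older constant there is
$Cc_2\|\lb\|_1\mathbb E[\kappa(t)^\alpha]$, with $t$ drawn in proportion to
$\lb_t$, and this equals $Cc_2K_\lambda$.\footnote{The bound \eqref{eq:Q} is
called local in \cite{psj}. By the definition given there, this means that one
of the two points is $v=0$. It does not restrict the size of $v$.}

\textbf{Comparing Coefficients.} Both sides of \eqref{eq:V} and \eqref{eq:Q} are
built from series with the same weights $\lb_t$. The schedule can therefore be
eliminated.

\begin{proposition}[Regularity Term by Term]\label{prop:reg}
The value functions are regular if and only if \eqref{eq:S} holds and
\begin{align}
|\Delta r|&\lesssim\|v\|^{\alpha\rho},\tag{R}\label{eq:R}\\
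\|F^{t-1}(F_v(x))-F^t(x)\|&\lesssim\kappa(t)\|v\|^\rho\quad(t\ge1).
\tag{I}\label{eq:I}
\end{align}
\end{proposition}
\begin{proof}See Appendix~\ref{app:reg}.\end{proof}

\section{Equivalence}

Theorem~1 of \cite{psj} asserts that statements (1) and (2) below are
equivalent.

\begin{theorem}[Stability and Regularity]\label{thm:main}
Let $f$ be arbitrary, $\pi$ Lipschitz, $\rho\ge0$, $\kappa$ a rate and $\Rc$ a
$(C,\alpha,c)$-sensitive class. Consider the statements:
\begin{enumerate}
\item[(1)] $\pi$ is nominal-$\delta$ISS with rate $\kappa$ and exponent $\rho$.
\item[(2)] For all $r\in\Rc$ and all proper $\lambda$, the value functions are
finite and satisfy \eqref{eq:V} and \eqref{eq:Q}.
\end{enumerate}
Then the following hold.
\begin{enumerate}
\item[(a)] (2) implies (1).
\item[(b)] (1) implies (2) if \eqref{eq:R} holds and
$\kappa(t-1)\lesssim\kappa(t)$. In general, given (1), statement (2) holds if
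and only if \eqref{eq:R} and \eqref{eq:I} do.
\item[(c)] With no side condition, (1) is equivalent to (2) once \eqref{eq:Q} is
replaced by
\begin{equation}
|\Delta Q-\Delta r|\lesssim\|v\|^{\alpha\rho}
\sum_{t\ge1}\lb_t\,\kappa(t-1)^\alpha.
\tag{Q$'$}\label{eq:Qp}
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

\begin{remark}
Condition \eqref{eq:R} is automatic if the rewards depend only on the state, if
$\rho=1$, or if $\rho\le1$ and $\cU$ is bounded. The condition
$\kappa(t-1)\lesssim\kappa(t)$ holds for exponential and polynomial rates. Both
are used in the estimate of $Q$ in \cite{psj}, which absorbs $\|v\|^\alpha$ into
$\|v\|^{\alpha\rho}$ and replaces $\kappa(t-1)$ by $\kappa(t)$.
\end{remark}

\begin{remark}
The constants are explicit. Suppose that (2) holds with constant $Cc_2$. Put
$A:=(c_2/c)^{1/\alpha}$ and choose $N\ge1$ with $A\kappa(N)\le1/2$. The proof of
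(a) gives the gains $\beta(s,t)=A\kappa(t)s$ and $\gamma(s)=2NA^2s^\rho$. It
needs \eqref{eq:V} only for finitely supported schedules, and \eqref{eq:Q} only
for the schedules $(M,0,0,\dots)$.
\end{remark}

\textbf{Why a Correction Is Needed.} In the following examples $\cX=\cU=\R$,
$\pi\equiv0$ and $C=\alpha=c=1$. The first two meet every hypothesis of
\cite[Theorem~1]{psj}, with positive summable rates, and satisfy (1) but not
(2).

\begin{example}[Action-Dependent Rewards]\label{ex:action}
Let $f\equiv0$ and $\kappa(t)=2^{-t}$, and let $\Rc$ consist of
$(x,u)\mapsto x$ and $(x,u)\mapsto u$. All trajectories agree from time $1$ on,
so (1) holds for every $\rho>0$. The second reward has $\Delta Q=v$, so
\eqref{eq:Q} fails unless $\rho=1$.
\end{example}

\begin{example}[A Superexponential Rate]\label{ex:fast}
Let $\rho=1$, $\Rc=\{(x,u)\mapsto x\}$ and
\[
f(x,u)=\min\{|x|,\tfrac12\}^2+u,\qquad\kappa(t)=2^{\,t+1-2^t}
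\]
for integer $t\ge0$. For $t\ge1$ we have $F^t(x)=\min\{|x|,\tfrac12\}^{2^t}$,
whose Lipschitz constant is $\kappa(t)$. Hence (1) holds by
Proposition~\ref{prop:iss}. At $x=0$ and $v=\tfrac12$, the left side of
\eqref{eq:I} is $2^{-2^{t-1}}$. Its ratio to $\kappa(t)$ is $2^{2^{t-1}-t-1}$,
which is unbounded. Hence (2) fails by Proposition~\ref{prop:reg}.
\end{example}

\begin{example}[No Decay]\label{ex:decay}
Suppose that $\inf_t\kappa(t)>0$ were allowed. Let $\rho=1$,
$\Rc=\{(x,u)\mapsto x\}$ and $f(x,u)=x+u$. Then $\V(x)=\|\lb\|_1x$ and
$\Delta Q=(\|\lb\|_1-1)v$, so (2) holds. A constant perturbation separates
trajectories without bound, so (1) fails.
\end{example}

\textbf{Comparing Two Policies.} The intermediate statement of
\cite[Theorem~3]{psj} plays no role in our proof, but it is easily recovered.
Put $p_k:=\sum_{j\ge0}\lb_{k+j}\kappa(j)^\alpha$.

\begin{corollary}\label{cor:policies}
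Statement (2) is equivalent to the following. For every $r\in\Rc$, proper
$\lambda$ and time-varying policy $\pi'$, with trajectory $(x'_t)$ and
deviations $v_t:=\pi'_t(x'_t)-\pi(x'_t)$,
\begin{multline*}
\Big|\sum_{t\ge0}\lb_t\,r(x'_t,\pi'_t(x'_t))-\V(x_0)\Big|\\
\lesssim K_\lambda\|x'_0-x_0\|^\alpha+\sum_{k\ge0}p_k\|v_k\|^{\alpha\rho}
\end{multline*}
whenever the right side is finite.
\end{corollary}
\begin{proof}See Appendix~\ref{app:policies}.\end{proof}

In \cite{psj} the $p_k$ are rescaled to have total mass $\|\lb\|_1$. For
summable $\kappa^\alpha$ this changes only the constant, because
$\|\lb\|_1\le\sum_kp_k\le\|\kappa^\alpha\|_1\|\lb\|_1$.

\section{Conclusion}

A bound on value functions that holds for every discount schedule is a bound on
each timestep. This observation and one telescoping sum prove the test-function
characterization of nominal-$\delta$ISS, and they identify the two places where
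its original statement must be amended. We have not treated
\cite[Theorem~2]{psj}, a separate result in which the schedule is fixed and the
rewards vary with time.

\appendices

\section{Proof of Proposition~\ref{prop:iss}}\label{app:iss}

\begin{proof}
In \eqref{eq:iss}, taking all $v_k=0$ gives \eqref{eq:S}, and taking $x'_0=x_0$
and $t=1$ gives \eqref{eq:I1}.

Conversely, let $\ell_t$ be the Lipschitz constant of $F^t$. By \eqref{eq:S},
each $\ell_t$ is finite and $\ell_N\le1/2$ for some $N\ge1$. Then
$\ell_{t+N}\le\ell_t/2$, so $\sum_t\ell_t\le2\sum_{t<N}\ell_t<\infty$. Orbits
are bounded because $\|F^{t+1}(x)-F^t(x)\|\le\ell_t\|F(x)-x\|$. Since
$F_{v_k}(x'_k)=x'_{k+1}$, we have the telescoping sum
\begin{multline}
x'_t-x_t=F^t(x'_0)-F^t(x_0)\\
+\sum_{k<t}\big[F^{t-1-k}(F_{v_k}(x'_k))-F^{t-1-k}(F(x'_k))\big].
\tag{T}\label{eq:T}
\end{multline}
By \eqref{eq:I1}, the $k$-th summand has norm
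$\lesssim\ell_{t-1-k}\|v_k\|^\rho$. Summing over $k$, and applying \eqref{eq:S}
to the first difference, gives \eqref{eq:iss}.
\end{proof}

\section{Proof of Proposition~\ref{prop:reg}}\label{app:reg}

\begin{proof}
For a real sequence $(a_t)$ and a bounded sequence $b_t\ge0$,
\begin{multline}
\Big|\sum_{t\ge0}\lb_ta_t\Big|\le\sum_{t\ge0}\lb_tb_t
\ \text{ for all proper }\lambda\\
\iff\quad|a_t|\le b_t\ \text{ for all }t\ge0.
\tag{$\star$}\label{eq:star}
\end{multline}
The implication $\Leftarrow$ is the triangle inequality. For $\Rightarrow$, the
schedule $(1,\dots,1,M,0,0,\dots)$, with $M>0$ in position $t\ge1$, gives
\[
\Big|\sum_{k<t}a_k+Ma_t\Big|\le\sum_{k<t}b_k+Mb_t.
\]
Dividing by $M$ and letting $M\to\infty$ yields $|a_t|\le b_t$. Taking $t=1$ and
$M\to0$ yields $|a_0|\le b_0$.

Now apply \eqref{eq:star} to the series
\begin{gather*}
\V(x)-\V(y)=\sum_{t\ge0}\lb_t\big[r^\pi(F^t(x))-r^\pi(F^t(y))\big],\\
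\Delta Q=\Delta r+\sum_{t\ge1}\lb_t
\big[r^\pi(F^{t-1}(F_v(x)))-r^\pi(F^t(x))\big].
\end{gather*}
It shows that \eqref{eq:V} and \eqref{eq:Q} hold exactly when the coefficients
of $\lb_t$ are, in absolute value and uniformly in $r$,
\[
\lesssim\kappa(t)^\alpha\|x-y\|^\alpha
\quad\text{and}\quad
\lesssim\kappa(t)^\alpha\|v\|^{\alpha\rho},
\]
respectively. For the coefficient $\Delta r$ of $\lb_0=1$, this is \eqref{eq:R}.
For the others, take the supremum over $r$, use \eqref{eq:D}, and raise to the
power $1/\alpha$. These steps are reversible, and they turn the two bounds into
\eqref{eq:S} and \eqref{eq:I}.

It remains to check finiteness. Under \eqref{eq:S} every orbit is bounded, so by
\eqref{eq:D} each $r^\pi$ is bounded along it. The series defining $\V$ and $\Q$
therefore converge absolutely for proper $\lambda$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

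\begin{proof}
By Propositions~\ref{prop:iss} and~\ref{prop:reg},
\begin{align*}
(1)&\iff\text{\eqref{eq:S} and \eqref{eq:I1}},\\
(2)&\iff\text{\eqref{eq:S}, \eqref{eq:R} and \eqref{eq:I}}.
\end{align*}
The case $t=1$ of \eqref{eq:I} gives \eqref{eq:I1}, which proves (a). The second
assertion of (b) is also immediate. Next, applying \eqref{eq:S} to the points
$F_v(x)$ and $F(x)$ shows that, under \eqref{eq:S}, the bound \eqref{eq:I1} is
equivalent to
\begin{equation}
\|F^{t-1}(F_v(x))-F^t(x)\|\lesssim\kappa(t-1)\|v\|^\rho\quad(t\ge1).
\tag{I$'$}\label{eq:Ip}
\end{equation}
If $\kappa(t-1)\lesssim\kappa(t)$, this gives \eqref{eq:I}, which completes (b).
Finally, the comparison of coefficients in Appendix~\ref{app:reg} identifies
\eqref{eq:V} with \eqref{eq:S}. Applied to $\Delta Q-\Delta r$, with
$a_0=b_0=0$, it identifies \eqref{eq:Qp} with \eqref{eq:Ip}. This proves (c).
\end{proof}

\section{Proof of Corollary~\ref{cor:policies}}\label{app:policies}

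\begin{proof}
Taking $\pi'=\pi$ gives \eqref{eq:V}. Taking $x'_0=x_0$, with a deviation at
time $0$ only, gives \eqref{eq:Q}, since $p_0=K_\lambda$.

Conversely, (2) gives \eqref{eq:S}, \eqref{eq:R} and \eqref{eq:I}. Let
$x_t:=F^t(x_0)$. By \eqref{eq:I}, the $k$-th summand in \eqref{eq:T} has norm
$\lesssim\kappa(t-k)\|v_k\|^\rho$. Use \eqref{eq:S}, \eqref{eq:D} and the
subadditivity of $s\mapsto s^\alpha$ to bound $|r^\pi(x'_t)-r^\pi(x_t)|$, and
use \eqref{eq:R} for the deviation at time $t$. The result is
\begin{multline*}
|r(x'_t,\pi'_t(x'_t))-r^\pi(x_t)|\\
\lesssim\kappa(t)^\alpha\|x'_0-x_0\|^\alpha
+\sum_{k\le t}\kappa(t-k)^\alpha\|v_k\|^{\alpha\rho}.
\end{multline*}
Multiply by $\lb_t$ and sum over $t$.
\end{proof}

\end{document}
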